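# Probabilistic Guarantees in POMDPs with Long Horizons: Limit Values and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the expectation optimization with probabilistic guarantee (EOPG) problem, one maximizes the expected discounted payoff of a partially-observable Markov decision process (POMDP) while bounding the probability of a payoff below a threshold. Known solutions grow without bound as the discount factor $\gamma$ tends to 1. We show that, for normalized payoffs and fixed precision, this growth is unnecessary. In every finite POMDP, with observable or hidden rewards, the set of all achievable payoff *distributions* converges as $\gamma\to1$, and long finite horizons give the same limit. Moreover, for each $\varepsilon$, one memory size suffices to reproduce within $\varepsilon$ the payoff distribution of any policy at any discount factor. This extends the classical limit-value and finite-memory theorems for POMDPs from the mean to the whole distribution. We deduce limit values for the EOPG problem and an anytime algorithm with exact risk guarantees whose convergence takes a number of arithmetic operations independent of $\gamma$.

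## 1 Introduction

*POMDPs and Probabilistic Guarantees.* POMDPs model sequential decisions made with incomplete knowledge of the state. A policy with a high expected payoff may still perform badly on most runs. Chatterjee, Elgyütt, Novotný and Rouillé [2018] therefore introduced the EOPG problem: maximize the expectation among the policies whose payoff is below $\tau$ with probability at most $\alpha$.

*Horizon Truncation and Drawback.* Their algorithm, RAMCP, cuts the play after $N$ steps, where $N$ is at least of order $1/(1-\gamma)$. It certifies the risk bound by storing successful histories of total probability $1-\alpha$. If each observation contains a fair coin flip, this takes at least $(1-\alpha)2^N$ histories. Nothing in this approach relates the solutions for different discount factors.

*Long-Run Averages and Drawback.* For the expectation alone, the classical remedy is the long-run average objective. It gives the limit value, and one finite-memory policy is nearly optimal for all large $\gamma$. Under a probabilistic guarantee both statements fail, already in a three-state MDP (Example 1).

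*The Long-Horizon Problem.* Two basic questions remain. Does the trade-off between expectation and risk converge at all as the horizon grows? Does a longer horizon require a more complicated policy?

*Motivating Examples.*

- *Long missions.* A robot must meet a performance target with high probability. Its designer wants one controller for all mission lengths.
- *Irreversible investment.* An investor saves before taking a risk. The right time to act grows with the horizon, so no fixed plan is adequate.

*Previous Results.* The two closest lines of work concern the expected payoff.

1. *Limit values.* Rosenberg, Solan and Vieille [2002] proved that the discounted and finite-horizon values of a finite POMDP have a common limit. Renault and Venel [2017] extended this to all slowly varying weights. Venel and Ziliotto [2016; 2021] treated deterministic policies and history-dependent weights.
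2. *Finite memory.* Chatterjee, Saona and Ziliotto [2022] proved that finite-memory policies approach this limit.

*Our Contributions.* We make no assumption on the finite POMDP.

1. *Limit theorem.* The set of achievable payoff distributions converges, both for randomized and for deterministic policies (Theorem 1). Hence expected utility, conditional value-at-risk and mean–variance criteria have limit values. So does the EOPG problem, outside a small set of parameters (Theorem 3).
2. *Bounded memory.* Controllers of a size independent of $\gamma$ approximate every achievable distribution (Theorem 2). In contrast, a guarantee with $\alpha=0$ can require memory of order $1/(1-\gamma)$.
3. *Algorithm.* We give an anytime algorithm for the EOPG problem whose convergence is uniform in $\gamma$ (Theorem 4).
4. *Limitations.* Nearly optimal policies that are fully independent of $\gamma$ exist exactly for convex utilities (Proposition 1). The memory bound cannot be computed from the POMDP (Proposition 2).

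The main idea is that a policy can be *slowed down*. At a typical time it can be suspended for an arbitrarily long period, during which a finite controller keeps earning the current reward rate. It can then be resumed with almost no change to the joint law of the hidden state and the rates earned so far. The longer proofs are in the appendix.

**Related Works.** Sure guarantees in discounted POMDPs were studied by Chatterjee et al. [2017], and state-based chance constraints with deterministic policies by Santana, Thiébaux and Williams [2016]. For fully observable MDPs with long-run averages, expectation and probability constraints were combined by Chatterjee, Komárková and Křetínský [2015]. Main and Randour [2025] describe the achievable expectation vectors for fixed payoff functions. Latha et al. [2026] approximate risk measures at a fixed discount factor by truncation. With two players and partial observation, even the expected value can oscillate as $\gamma\to1$ [Ziliotto, 2016]. We know of no earlier limit theorem for payoff distributions in general POMDPs.

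Our proof borrows several ideas. Passing to a stationary limit follows Renault and Venel [2017] and Venel and Ziliotto [2016]. The loop that restarts a policy according to a tuple of supports is due to Chatterjee, Saona and Ziliotto [2022]. Our decomposition of the belief support is in the spirit of Blackwell [1945] and Kaijser [1975]. The new steps are leaving such a loop with the hidden distribution restored, and using this to move a whole policy from one time scale to another.

## 2 Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$ and $\mathrm{TV}$ for total variation distance. On $\mathbb R^d$ we use the norm $|z|=(\frac1d\sum_i z_i^2)^{1/2}$, so that $[0,1]^d$ has diameter 1.

**Definition 1 (POMDPs).** A POMDP $P$ consists of finite sets $S,\mathcal A,\mathcal Z$ of states, actions and observations, a kernel $p(s',o\mid s,a)$, a reward function $r:S\times\mathcal A\to[0,1]^d$, and an initial belief in $\Delta(S)$. Rewards need not be observable.

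**Plays & Histories.** At time $t\ge0$ the state is $X_t$, the action is $A_t$, and the reward is $R_t=r(X_t,A_t)$. Let $Y_t$ be the pair of $A_t$ and the observation that follows it. The history is $H_t=Y_0\cdots Y_{t-1}$, and the belief $B_t$ is the law of $X_t$ given $H_t$. Put $\mathrm{Av}(t,n)=\frac1n\sum_{u=t}^{t+n-1}R_u$.

For $y=(a,o)$ let $M_y(s,s')=p(s',o\mid s,a)$. For a word $h$, let $M_h$ be the product of these matrices along $h$. For $F\subseteq S$ put
$$F\cdot h=\{s':M_h(s,s')>0\text{ for some }s\in F\}.$$
This operation applies to tuples of sets componentwise.

**Policies.** A policy maps histories to $\Delta(\mathcal A)$. By Kuhn's theorem, policies are equivalent to mixtures of deterministic policies, simultaneously for all initial states.

**Payoffs.** An *evaluation* is a probability distribution $\theta$ on $\{0,1,\dots\}$. Its payoff and its *impatience* are
$$\mathsf{Pay}_\theta=\sum_t\theta_tR_t,\qquad I(\theta)=\sum_t|\theta_{t+1}-\theta_t|.$$
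The normalized discounted sum has $\theta_t=(1-\gamma)\gamma^t$ and $I(\theta)=1-\gamma$. We denote it by the subscript $\gamma$. The $N$-step average has $I(\theta)=1/N$. All errors in this paper refer to these normalized payoffs.

We use two elementary facts. First, $\theta_t\le I(\theta)$ for all $t$. Second, *flattening* $\theta$, that is, replacing it by its mean on disjoint blocks of length $n$, changes it by at most $nI(\theta)$ in $\ell_1$.

**Payoff Distributions.** Let $\mathcal L_\theta$ be the set of laws of $\mathsf{Pay}_\theta$ under all policies, and $\mathcal L^{\det}_\theta$ the set under deterministic policies. We compare laws by the Wasserstein distance $W$, the least value of $\mathbb E|Z-Z'|$ over couplings. It is jointly convex, is at most $\mathrm{TV}$, and metrizes the compact space of laws on $[0,1]^d$.

**Controllers.** A *controller* has a finite memory that determines the action. The memory is initialized at random and updated at random from each observation. State and memory then form a finite Markov chain, so $\bar R=\lim_n\mathrm{Av}(0,n)$ exists almost surely.

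Let $\zeta(\ell)$ be the maximum of $\mathbb E|\mathrm{Av}(0,\ell)-\bar R|$ over the starting points of this chain. Then $\zeta(\ell)\to0$. Flattening on blocks of length $\ell$ and discarding an incomplete block gives, for all $t_0$ and all $m\le\infty$,
$$\mathbb E\Big|\sum_{t<m}\theta_{t_0+t}(R_t-\bar R)\Big|\le\zeta(\ell)+2\ell I(\theta).\tag{1}$$

**EOPG Problem.** Here $d=1$. A policy is *feasible* for $(\tau,\alpha)$ if $\mathbb P(\mathsf{Pay}_\theta<\tau)\le\alpha$. The value $\mathit{rVal}_\theta(\tau,\alpha)$ is the supremum of $\mathbb E[\mathsf{Pay}_\theta]$ over feasible policies, or $-\infty$ if there are none. Write $\mu({<}\tau)$ for the mass that $\mu$ puts below $\tau$. Markov's inequality gives, for $\kappa>0$,
$$W(\mu,\nu)\le\kappa^2\quad\Longrightarrow\quad\nu({<}\tau)\le\mu({<}\tau+\kappa)+\kappa.\tag{2}$$

## 3 Relationship to Long-Run Average Objectives

We first show why the theory for expectations does not carry over.

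**Example 1.** A fully observable MDP has states *safe*, *win* and *lose*, with rewards $\frac12$, $1$ and $0$. The last two are absorbing. In the initial state *safe*, the agent may wait or gamble. Gambling leads to *win* with probability $\frac34$ and to *lose* otherwise.

If $n$ steps are spent in *safe* and $z=\gamma^n$, the payoff is $(1\pm z)/2$. Its mean is $\frac12+\frac14\mathbb E z$. Take $\tau=\frac14$ and $\alpha<\frac14$. The risk is $\frac14\mathbb P(z>\frac12)$. It is therefore best to gamble at once with probability $4\alpha$, and otherwise to wait until $z\le\frac12$. This gives
$$\mathit{rVal}_\gamma(\tfrac14,\alpha)\to\tfrac58+\tfrac\alpha2.$$
A fixed policy that is feasible for all large $\gamma$ gambles with total probability at most $4\alpha$, so it earns at most $\frac12+\alpha$. This strictly smaller number is also the long-run average EOPG value.

Now let $\alpha=0$. If a controller with $m$ memory states ever gambles, then $n\le m$ with positive probability. Thus any feasible controller that earns more than $\frac12$ has $\gamma^m\le\frac12$, and $m=\Omega(1/(1-\gamma))$. Lowering the threshold to $\frac18$ only changes the constant.

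**Example 2.** A hidden fair coin is tossed once. The agent observes nothing and may press a switch once. On heads, the reward is $x$ before the switch and $y$ after it. On tails, it is $y$ before and $x$ after.

Take $x=0$, $y=1$, $\tau=\frac12$ and the $N$-step average. The least risk is $0$ for even $N$ and $\frac12$ for odd $N$. Hence EOPG values can fail to converge at particular thresholds.

The failure in Example 1 is typical of risk aversion.

**Proposition 1.** *For a continuous $u:[0,1]^d\to\mathbb R$, the following are equivalent.*

1. *In every POMDP and for every $\varepsilon>0$, a single policy is $\varepsilon$-optimal for $\mathbb E[u(\mathsf{Pay}_\gamma)]$ for all $\gamma$ close enough to 1.*
2. *The function $u$ is convex.*

*In that case the policy can be taken to be a deterministic controller.*

A risk-averse policy must therefore know something about the horizon. We show next that a coarse clock is enough.

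## 4 Horizon-Free Planning

**Programs.** A *$K$-phase program* is a deterministic finite automaton. At each step it reads the last observation, if any, and a phase number in $\{1,\dots,K\}$. Its new state determines the action. The phase is $k$ during $[t_{k-1},t_k)$, where $0=t_0\le t_1\le\dots\le t_K=\infty$. Given $\theta$, the switching times are set by one of two clocks.

- *Quantile clock.* For $0<k<K$, the time $t_k$ is the least $t$ with $\sum_{u<t}\theta_u\ge k/K$. The program is then a deterministic policy.
- *Random clock.* The times $t_1,\dots,t_{K-1}$ are $K-1$ independent samples from $\theta$, sorted.

For a discounted sum, the random clock consists of $K-1$ alarms. Each pending alarm rings with probability $1-\gamma$ before each step. A program with $q$ states thus becomes a controller with $Kq$ memory states, and only the alarm probability depends on $\gamma$. A *lottery* selects one of finitely many programs at the start of the play.

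**Pauses.** A *pause* $\Pi$ has three parts:

- a deterministic controller, called the *loop*;
- a deterministic finite-state *exit* routine, which can take over from any memory state of the loop and stops within a bounded number of steps;
- a *forecast* $g_\Pi:S\to([0,1]\cap\mathbb Q)^d$.

There are countably many pauses. Start one from $X_0\sim b$. Let $\bar R$ be the long-run average if the loop runs forever. Let $X^{(m)}$ be the state in which the exit stops if it is called after $m$ steps. Define
$$\mathrm{err}_\Pi(b)=\mathbb E|\bar R-g_\Pi(X_0)|+\sup_{m:S\to\mathbb N}\mathrm{TV}\Big(\big(g_\Pi(X_0),X^{(m(X_0))}\big),\big(g_\Pi(X_0),X_0\big)\Big),$$
where $0\in\mathbb N$ and $\mathrm{TV}$ compares the laws of the two pairs. The error is at most 2 and is continuous in $b$.

A pause with small error earns its forecast. However long it lasts, it also nearly preserves the joint law of forecast and state. The key lemma says that such pauses are available at most times, with forecasts that match what the policy was earning.

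**Lemma 1 (Pausing).** *For every POMDP and $\delta>0$ there is $n$ with the following property. For every initial belief and every policy, one can choose pauses $\Pi_0,\dots,\Pi_{n-1}$, with $\Pi_t$ a function of $H_t$, such that*
$$\frac1n\sum_{t<n}\mathbb E\,\mathrm{err}_{\Pi_t}(B_t)\le\delta,\qquad\mathbb E\Big|\frac1n\sum_{t<n}\big(g_{\Pi_t}(X_t)-R_t\big)\Big|\le\delta.$$

*Proof (sketch; see Appendix A).* Seen from a random time, a long play is close to a stationary process. There the belief support splits into cells that exchange no mass, and each cell has a constant reward rate. The loop tracks the cells exactly. Within a cell the starting state is forgotten, so the exit can restore the conditional distribution in every cell. ∎

**Slowing Down a Policy.** We insert $K$ pauses into a given policy and let the $k$-th last until the end of phase $k$. For a much longer horizon, the original steps have negligible weight and the payoff comes from the pauses.

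**Lemma 2 (Slowing down).** *For every POMDP and $K$ there is $\eta>0$ with the following property. If $I(\theta)\le\eta$ and $\mu\in\mathcal L^{\det}_\theta$, then there is a $K$-phase program whose payoff laws $\mu_{\theta'}$, with either clock, satisfy*
$$\limsup_{I(\theta')\to0}W(\mu_{\theta'},\mu)\le15/\sqrt K.$$

The proof is in Appendix B. We can now prove the main result.

**Theorem 1 (Limit of the achievable distributions).** *For every POMDP there is a nonempty compact set of laws $\mathcal L^{\det}_*$, with closed convex hull $\mathcal L_*$, such that*
$$\mathcal L^{\det}_\theta\to\mathcal L^{\det}_*\quad\text{and}\quad\mathcal L_\theta\to\mathcal L_*$$
*in Hausdorff distance as $I(\theta)\to0$.*

*Moreover, for every $\varepsilon>0$ there are a finite set $\mathfrak F$ of programs and $\eta>0$ with the following property. For each $\mu\in\mathcal L^{\det}_*$, some program in $\mathfrak F$ has payoff law within $\varepsilon$ of $\mu$ for all $\theta$ with $I(\theta)\le\eta$, with either clock.*

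*Proof.* Define
$$\mathcal L^{\det}_*=\bigcap_{\eta>0}\overline{\bigcup_{I(\theta)\le\eta}\mathcal L^{\det}_\theta}.$$
This is a nested intersection of nonempty compact sets. So it is nonempty, and each of its neighborhoods contains $\mathcal L^{\det}_\theta$ whenever $I(\theta)$ is small.

Choose $K$ with $15/\sqrt K<\varepsilon/3$ and a finite $\varepsilon/3$-net of $\mathcal L^{\det}_*$. Each point of the net is within $\varepsilon/3$ of a law to which Lemma 2 applies. The resulting programs form $\mathfrak F$. With the quantile clock they are deterministic policies, so $\mathcal L^{\det}_*$ lies within $\varepsilon$ of $\mathcal L^{\det}_\theta$ whenever $I(\theta)$ is small.

Finally, $\mathcal L_\theta$ consists of the mixtures of laws in $\mathcal L^{\det}_\theta$. Since $W$ is convex, passing to mixtures does not increase the Hausdorff distance. ∎

Consequently, the optimal value of every $W$-continuous criterion converges, with the same limit for $\gamma\to1$ and $N\to\infty$.

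**Theorem 2 (Bounded memory).** *For every POMDP $P$ and $\varepsilon>0$ there is a finite set $\mathfrak F$ of programs with the following property. For every $\gamma\in[0,1)$, each law in $\mathcal L_\gamma$ is within $\varepsilon$ of the payoff law of a lottery over $\mathfrak F$ with random clocks. This lottery is a controller with at most $m(P,\varepsilon)$ memory states, a bound independent of $\gamma$.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$. For some $\gamma_0<1$ and all $\gamma\ge\gamma_0$, each law in $\mathcal L^{\det}_\gamma$ is then within $\varepsilon$ of the law of a program in a fixed finite set. To cover $\gamma<\gamma_0$, choose $N$ with $\gamma_0^N\le\varepsilon$ and add all decision trees of depth $N$ as one-phase programs. Convexity of $W$ extends the claim to mixtures. ∎

**The EOPG Limit.** Let $d=1$. Define
$$\rho(\tau)=\min_{\mu\in\mathcal L_*}\mu({<}\tau),\qquad V(\tau,\alpha)=\max\{\mathrm{mean}(\mu):\mu\in\mathcal L_*,\ \mu({<}\tau)\le\alpha\},$$
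with $V=-\infty$ if $\alpha<\rho(\tau)$. The extrema are attained because $\mu\mapsto\mu({<}\tau)$ is lower semicontinuous.

**Theorem 3.** *For every POMDP there is a countable set $E\subseteq\mathbb R$ such that the following hold.*

1. *If $\tau\notin E$ and $\alpha\ne\rho(\tau)$, then $\mathit{rVal}_\theta(\tau,\alpha)\to V(\tau,\alpha)$ as $I(\theta)\to0$.*
2. *If $\tau\notin E$, $\alpha>\rho(\tau)$ and $\varepsilon>0$, then one fixed lottery over programs is feasible and $\varepsilon$-optimal for $(\tau,\alpha)$ whenever $I(\theta)$ is small. Neither $\tau$ nor $\alpha$ is relaxed.*
3. *The EOPG value over deterministic policies converges for Lebesgue-almost every $(\tau,\alpha)$.*

Example 2 shows that $E$ cannot be omitted.

**An Anytime Algorithm.** Assume rational input and fix an enumeration $\pi_1,\pi_2,\dots$ of all programs. Define the polynomial
$$q_\ell(x)=\mathbb P\big(\mathrm{Bin}(\ell^3,x)\le\ell^3\tau+\ell^2\big)+1/\ell.$$
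In round $\ell=1,2,\dots$ the algorithm does the following.

1. For each $i\le\ell$, compute $v_i=\mathbb E[\mathsf{Pay}_\gamma]$ and $c_i=\mathbb E[q_\ell(\mathsf{Pay}_\gamma)]$ under $\pi_i$ with the random clock.
2. Maximize $\sum_ix_iv_i$ over lotteries $x$ with $\sum_ix_ic_i\le\alpha$, if there are any.
3. Keep the best lottery found so far.

**Theorem 4.** *Every lottery kept by the algorithm is feasible for $(\tau,\alpha)$. For every $P$ and $\varepsilon\in(0,1)$ there is a constant $C(P,\varepsilon)$ such that the following holds for all $\gamma,\tau,\alpha$. If some policy is feasible for $(\tau+\varepsilon,\alpha-\varepsilon)$, then after $C(P,\varepsilon)$ arithmetic operations and comparisons the algorithm holds a lottery with expected payoff at least*
$$\mathit{rVal}_\gamma(\tau+\varepsilon,\alpha-\varepsilon)-\varepsilon.$$

For fixed $P$ and $\varepsilon$, the running time is therefore polynomial in the bit length of $\gamma,\tau,\alpha$. The algorithm cannot tell when it has converged, and the dependence on $P$ cannot be made explicit.

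**Proposition 2.** *No computable function of $P$ and $\varepsilon$ can serve as $m(P,\varepsilon)$ in Theorem 2.*

## 5 Conclusion

In every finite POMDP, the achievable payoff distributions converge as the horizon grows. Finitely many programs, driven by a coarse clock, approximate all of them at every discount factor. The algorithm establishes horizon-free convergence but is not a practical planner. We leave open the convergence of the EOPG value at the boundary $\alpha=\rho(\tau)$, and explicit memory bounds for structured classes of POMDPs.

# Technical Appendix

## A Proof of Lemma 1

Suppose that no $n$ works. For each $n$, choose an initial belief and a policy $\sigma_n$ for which no suitable pauses exist. Put $\eta=\delta/8$.

**Step 1: a stationary limit.** Extend the process $(B_t,Y_t,X_t)$ of $\sigma_n$ to negative times by a fixed dummy value. Shift it by an independent time $T$, uniform on $\{0,\dots,n-1\}$. This gives a law $Q_n$ on the compact space $(\Delta(S)\times\mathcal A\times\mathcal Z\times S)^{\mathbb Z}$. Along a subsequence, $Q_n$ converges weakly to a stationary law $Q$.

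Call $(B_t,Y_t)$ the *visible process*. Let $\mathcal F_t$, the *visible past*, be generated by $(B_u)_{u\le t}$ and $(Y_u)_{u<t}$. We claim that $Q$ has the following property.

> $(*)$ Given $\mathcal F_t$, the process $(X_u,Y_u)_{u\ge t}$ is a play from belief $B_t$ under some policy. Also, $B_{t+1}$ is the normalization of $B_tM_{Y_t}$.

By stationarity it suffices to take $t=0$. For a belief $b$, a path $x=x_0\cdots x_m$ and a word $h=y_0\cdots y_{m-1}$, put
$$w(x,h)=b(x_0)\prod_{i<m}M_{y_i}(x_i,x_{i+1}),\qquad w(h)=\sum_xw(x,h).$$
A law $\nu$ on plays is generated from $b$ by a policy if and only if its cylinder probabilities satisfy
$$\begin{aligned}
\nu(X_0=s)&=b(s),\\
\nu(xs',h(a,o))&=\nu(x,h,a)\,p(s',o\mid x_m,a),\\
w(h)\,\nu(x,h,a)&=w(x,h)\,\nu(h,a).
\end{aligned}$$
Necessity is clear. Conversely, the first two identities give $w(h)>0$ whenever $\nu(h)>0$. The third then makes the next action independent of the path given the history.

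Each of these countably many identities has the form $\int\varphi(b,\cdot)\,d\nu=0$ with $\varphi$ continuous. Given $(T,H_T)$, the play after $T$ is generated from $B_T$ by a policy. Hence $\mathbb E_{Q_n}[f\,\varphi(B_0,\cdot)]=0$ for every continuous function $f$ of the visible past. These equalities pass to $Q$ and prove the first part of $(*)$. The Bayes rule, with its denominator cleared, is a closed condition, so it passes to $Q$ as well. Its denominator is almost surely positive by the first part.

Steps 2–6 take place under $Q$, and their assertions hold almost surely. Let $\Sigma_t$ be the support of $B_t$, so that $\Sigma_{t+1}=\Sigma_t\cdot Y_t$. An *edge at time $t$* is a pair $(s,s')$ with $s\in\Sigma_t$ and $M_{Y_t}(s,s')>0$. Given $\mathcal F_{t+1}$, the law of $(X_t,X_{t+1})$ is proportional to $B_t(s)M_{Y_t}(s,s')$. This yields:

> (E) An $\mathcal F_{t+1}$-measurable relation satisfied by $(X_t,X_{t+1})$ is satisfied by every edge at time $t$.

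**Step 2: reward rates.** By the ergodic theorem, $G=\lim_\ell\mathrm{Av}(0,\ell)$ exists and equals $\lim_\ell\mathrm{Av}(-\ell,\ell)$. So $G$ is a function of the future and also a function of the past.

Apply $(*)$ at time $-m$, for every $m$. It shows that past and future are independent given $\mathcal F_0$ and $X_0$. Thus $G$ is conditionally independent of itself, and $G=g_0(X_0)$ for an $\mathcal F_0$-measurable map $g_0:\Sigma_0\to[0,1]^d$. Its shifts satisfy $G=g_t(X_t)$. By (E), $g_t(s)=g_{t+1}(s')$ on every edge.

Steps 3–6 prove the following statement.

> $(\dagger)$ Almost surely, some pause $\Pi$ has $\mathrm{err}_\Pi(B_0)\le5\eta$ and $|g_\Pi-g_0|\le\eta$ on $\Sigma_0$.

**Step 3: cells.** We repeatedly use that a bounded, stationary, monotone sequence is constant. The families
$$\mathcal U_t^m=\{F\cdot Y_{t-m}\cdots Y_{t-1}:F\subseteq\Sigma_{t-m}\}$$
decrease with $m$. For large $m$ they equal an $\mathcal F_t$-measurable family $\mathcal U_t$. The map $F\mapsto F\cdot Y_t$ sends $\mathcal U_t$ onto $\mathcal U_{t+1}$. So $|\mathcal U_t|$ is nonincreasing, hence constant, and the map is a bijection.

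If $X_t\in F$, then $X_{t+1}\in F\cdot Y_t$. The number of members of $\mathcal U_t$ containing $X_t$ is therefore nondecreasing, hence constant. By (E), every edge $(s,s')$ satisfies
$$s\in F\iff s'\in F\cdot Y_t\qquad\text{for all }F\in\mathcal U_t.\tag{3}$$

Partition $\Sigma_t$ into *cells*, putting two states together if they belong to the same members of $\mathcal U_t$. The cells have three properties.

*(C1) The map $C\mapsto C\cdot Y_t$ is a bijection from the cells at time $t$ to those at time $t+1$.* Every state of $\Sigma_{t+1}$ has a predecessor. By (3), the predecessors of a cell $C'$ lie in one cell $C$, and all successors of $C$ lie in $C'$. Thus $C'=C\cdot Y_t$. The number of cells is nonincreasing, hence constant.

*(C2) For large $m$, the word $h=Y_{t-m}\cdots Y_{t-1}$ mixes the cells at time $t-m$: for each such cell $C$ and each $s\in C$, the set $\{s\}\cdot h$ is empty or equals $C\cdot h$.* Indeed, this set lies in the cell $C\cdot h$. It also belongs to $\mathcal U_t^m=\mathcal U_t$, so it is a union of cells.

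*(C3) The map $g_t$ is constant on each cell.* By (C1) and (C2), each cell has the form $\{s\}\cdot h$, and $g$ is preserved along edges.

**Step 4: reduction to the ergodic case.** Given the whole process, order the cells at time 0 uniformly at random. Transport the order to all times by (C1). This gives tuples $D_t=(D_t^1,\dots,D_t^c)$ with $D_{t+1}=D_t\cdot Y_t$. Add them to the visible process. The enlarged process is stationary. It still satisfies $(*)$, because given the old $\mathcal F_t$, the order at time $t$ is independent of the original process.

Now condition on the invariant $\sigma$-field of the visible process. Up to null sets, this field is contained in every $\mathcal F_t$. Almost every component therefore inherits the identities of Step 1, and hence $(*)$. It also inherits the almost-sure properties above.

It suffices to prove $(\dagger)$ in each such component. We may thus assume that the visible process is ergodic. The number $c$ and the value $g^i$ of $g_t$ on $D^i_t$ are visible and shift-invariant, so they are now constants.

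**Step 5: forgetting within a cell.** By (C2), there are a tuple $D$ and a word $h$ that mixes its cells such that "$D_t=D$ and $h$ is read from time $t$" has positive probability. By ergodicity, this event occurs infinitely often.

Fix $s\in D_0^i$ and let $e_s$ be its unit vector. Compare the row vectors
$$\mathbf u_t=e_sM_{H_t},\qquad\mathbf v_t=(B_0|_{D_0^i})M_{H_t}.$$
The normalization of $\mathbf v_t$ is $B_t(\cdot\mid D_t^i)$. After one occurrence of the event, $\mathbf u_t$ is zero or has the same support as $\mathbf v_t$. In the second case their Hilbert distance
$$\log\max_{x,x'\in D_t^i}\frac{\mathbf u_t(x)\mathbf v_t(x')}{\mathbf u_t(x')\mathbf v_t(x)}$$
is finite. Nonnegative matrices do not increase this distance, and a strictly positive matrix contracts it by a factor less than 1 [Birkhoff, 1957]. The restriction of $M_h$ to $D^i\times(D^i\cdot h)$ is strictly positive once its zero rows are deleted. Hence the distance tends to 0, and so does the total variation distance between the normalized vectors.

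Partition $\Delta(S)$ into finitely many Borel pieces of $\mathrm{TV}$-diameter at most $\eta$. Let $U_t$ record $D_t$ and, for each $i$, the piece containing $B_t(\cdot\mid D^i_t)$. Fix a value $U=(D_U,\Delta_1,\dots,\Delta_c)$ of positive probability.

Say that a word $h'$ *returns* a tuple $D$ if, for all $i$ and $s\in D^i$, the vector $e_sM_{h'}$ is zero or its normalization is within $\eta$ of $\Delta_i$. By ergodicity, $U_t=U$ infinitely often. The convergence above then shows that some $H_t$ returns $D_0$.

**Step 6: the pause.** Let $\mathfrak D$ be the set of tuples of positive probability. For each $D\in\mathfrak D$, apply $(*)$ to a typical visible past with $D_0=D$. Every state in a cell has positive belief. We therefore obtain a policy $\sigma_D$ such that, from each $s\in D^i$, almost surely:

- $D\cdot H_t\in\mathfrak D$ for all $t$;
- $\mathrm{Av}(0,\ell)\to g^i$;
- some $H_t$ returns $D$.

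These are finitely many almost-sure requirements, so by Kuhn's theorem we can take $\sigma_D$ deterministic. Choose $L$ so that, for all $D\in\mathfrak D$ and $s\in D^i$, we have $\mathbb E|\mathrm{Av}(0,L)-g^i|\le\eta$ and a return occurs within $L$ steps with probability at least $1-\eta$.

Define a pause $\Pi$ as follows.

- *Loop.* It stores a tuple $D$, initially $D_U$. It plays $\sigma_D$ for a block of $L$ steps, reading a word $h'$. It then replaces $D$ by $D\cdot h'$, provided this is in $\mathfrak D$, and starts a new block.
- *Exit.* It finishes the current block. It then plays $\sigma_D$ until the word read returns $D$, for at most $L$ steps.
- *Forecast.* On $D_U^i$ it is a fixed rational vector within $\eta$ of $g^i$. Elsewhere it is arbitrary.

Start from $s\in D_U^i$. At every block boundary the state is in the $i$-th cell of the stored tuple. So the conditional mean of each block average is within $\eta$ of $g^i$. The strong law for bounded martingale differences gives $|\bar R-g^i|\le\eta$, and hence $|\bar R-g_\Pi(s)|\le2\eta$.

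Condition on the state $s'$ at the last boundary and the word $h'$ read after it. The final state then has law proportional to $e_{s'}M_{h'}$. Consequently, whatever the duration of the loop, the law of the final state is within $3\eta$ of every element of $\Delta_i$.

On the event $U_0=U$, the piece $\Delta_i$ contains $B_0(\cdot\mid D_0^i)$, and $g_\Pi$ is constant on $D_0^i$. Thus $\mathrm{err}_\Pi(B_0)\le2\eta+3\eta$. Since $U$ was arbitrary, $(\dagger)$ follows.

**Step 7: back to finite $n$.** Return to the original law $Q$. Let $\Pi$ be the first pause satisfying $(\dagger)$ in a fixed enumeration. It is $\mathcal F_0$-measurable.

On the space of visible pasts, the sets with null boundary form an algebra that generates the Borel sets. Hence there is a finitely-valued, $Q$-almost everywhere continuous function $\Pi'$ of the visible past with $Q(\Pi'\ne\Pi)\le\eta$. Choose $\ell$ with $\mathbb E_Q|G-\mathrm{Av}(0,\ell)|\le\eta$. Then
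$$\mathbb E_Q\,\mathrm{err}_{\Pi'}(B_0)\le7\eta,\qquad\mathbb E_Q|g_{\Pi'}(X_0)-\mathrm{Av}(0,\ell)|\le3\eta.$$
Both integrands are bounded and almost everywhere continuous. For large $n$ in the subsequence, their $Q_n$-expectations are therefore at most $8\eta$ and $4\eta$.

Under $\sigma_n$, the visible past at time $t$ is a function of $H_t$. Applying $\Pi'$ to it defines $\Pi_t$, and the first inequality of the lemma follows. The second follows for large $n$ from
$$\Big|\frac1n\sum_{t<n}\big(\mathrm{Av}(t,\ell)-R_t\big)\Big|\le\frac\ell n.$$
This contradicts the choice of $\sigma_n$. ∎

## B Proof of Lemma 2

Each pause must preserve the correlation between the state and the rates earned in earlier pauses. We therefore record those rates in a hidden label.

Let $\hat z$ be $z$ with its coordinates rounded down to multiples of $1/K$. Let $\Xi$ be the finite set of sequences of at most $K$ rounded vectors in $[0,1]^d$. Let $P^\Xi$ be the POMDP on $S\times\Xi$ in which the label is hidden, never changes, and affects nothing. A pause for $P^\Xi$ can be executed in $P$.

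Take $n$ from Lemma 1 for $P^\Xi$ and $\delta=K^{-2}$, and put $\eta=1/(nK^2)$. Let $I(\theta)\le\eta$, and let $\sigma$ be a deterministic policy with payoff law $\mu$.

**Step 1: choosing blocks.** Let $\beta_j$ be the weight of the block $[jn,(j+1)n)$, and let $Z_j=\mathrm{Av}(jn,n)$. Flattening gives $|\mathsf{Pay}_\theta-\sum_j\beta_jZ_j|\le K^{-2}$.

Draw $K$ indices from $\beta$, independently of each other and of the play. The mean of the sampled $Z_j$ differs from $\sum_j\beta_jZ_j$ by at most $1/\sqrt K$ in expectation. Since $\beta_j\le K^{-2}$, the indices are distinct with probability at least $\frac12$. So there are $j_1<\dots<j_K$ with
$$\mathbb E\Big|\mathsf{Pay}_\theta-\frac1K\sum_kZ_{j_k}\Big|\le\frac3{\sqrt K}.$$

**Step 2: choosing times.** Draw $T_k$ uniformly from block $j_k$, independently of everything else. Define labels $\xi_k$ recursively, with $\xi_0$ empty.

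Condition on $T_1,\dots,T_{k-1}$ and $H_{j_kn}$. From time $j_kn$ onward, $(X_t,\xi_{k-1})$ is the state process of a play of $P^\Xi$. Lemma 1 assigns a pause $\Pi_t$ to each time $t$ in block $j_k$. Put
$$G_k=g_{\Pi_{T_k}}(X_{T_k},\xi_{k-1}),\qquad\xi_k=(\hat G_1,\dots,\hat G_k).$$
Let $b_k$ be the belief of $P^\Xi$ at time $T_k$. Lemma 1 gives $\sum_k\mathbb E\,\mathrm{err}_{\Pi_{T_k}}(b_k)\le K\delta$.

Given the play and $T_1,\dots,T_{k-1}$, the mean of $G_k$ is the average forecast over block $j_k$. The deviations from these means are martingale differences of norm at most 1. Together with the second inequality of Lemma 1, this gives
$$\mathbb E\Big|\frac1K\sum_k(G_k-Z_{j_k})\Big|\le\frac1{\sqrt K}+\delta.$$
The two bounds sum to at most $3/\sqrt K$. Fix values of $T_1,\dots,T_K$ for which the corresponding conditional expectations also sum to at most $3/\sqrt K$. From now on, expectations refer to these fixed times. With $e_k=\mathbb E\,\mathrm{err}_{\Pi_{T_k}}(b_k)$, we have
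$$e:=\sum_ke_k\le\frac3{\sqrt K},\qquad\mathbb E\Big|\mathsf{Pay}_\theta-\frac1K\sum_k\hat G_k\Big|\le\frac7{\sqrt K}.\tag{4}$$

**Step 3: the program.** The program stores a *virtual history*, consisting of the steps played outside pauses. In stage $k$ it does the following.

1. It follows $\sigma$ on the virtual history until that history has length $T_k$.
2. It runs the loop of the pause assigned to this history until the phase exceeds $k$.
3. It runs the exit.

Histories of probability zero under $\sigma$ receive an arbitrary pause. The last loop never ends. The program is finite, and the number of steps outside loops is bounded by a constant $c_0$.

**Step 4: comparing the two plays.** Fix $\theta'$ and arbitrary switching times. In the play of the program, define $G'_k$ and $\xi'_k$ as above, by evaluating the forecast at the start of pause $k$. These labels are used only in the analysis.

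In the play of $\sigma$, put
$$V_k=(H_{T_k},X_{T_k},\xi_{k-1}),\qquad V_k^+=(H_{T_k},X_{T_k},\xi_k).$$
Let $V'_k$ and $V_k'^+$ be the corresponding triples of virtual history, state and label at the start and end of pause $k$. The laws of $V_1$ and $V'_1$ agree.

Let $k<K$. The duration of loop $k$ is determined when the loop starts. Thus, for each virtual history, the kernel from $V'_k$ to $V_k'^+$ is a mixture of those considered in the definition of $\mathrm{err}$ for $P^\Xi$. Applied to the law of $V_k$, this kernel gives a law within $e_k$ of that of $V_k^+$.

The kernel from $V_k^+$ to $V_{k+1}$ equals the kernel from $V_k'^+$ to $V'_{k+1}$. By induction, $\mathrm{TV}(V'_k,V_k)\le\sum_{j<k}e_j$ for all $k\le K$. In particular,
$$\mathrm{TV}(\xi'_K,\xi_K)\le e.\tag{5}$$

Let $\bar R_k$ be the long-run average of loop $k$ in an imaginary continuation in which it never ends. The first term of $\mathrm{err}$ and the bound on $\mathrm{TV}(V'_k,V_k)$ give $\mathbb E|\bar R_k-G'_k|\le e$. Hence
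$$\mathbb E|\bar R_k-\hat G'_k|\le e+1/K.\tag{6}$$

**Step 5: the payoff.** Let $w_k$ be the $\theta'$-weight of phase $k$. Loop $k$ lies within phase $k$, and the steps outside loops have weight at most $c_0I(\theta')$. Apply (1) to each loop, conditionally on the play before it starts. Only finitely many loops can occur, so
$$\mathbb E\Big|\mathsf{Pay}_{\theta'}-\sum_kw_k\bar R_k\Big|=o(1)\qquad\text{as }I(\theta')\to0,$$
uniformly in the switching times. By (5) and (6), the payoff law of the program is within $7/\sqrt K+o(1)$ of the law of $\sum_kw_k\hat G_k$.

For the quantile clock, $|w_k-1/K|\le I(\theta')$.

For the random clock, generate the samples by inverting the distribution function of $\theta'$ at $K-1$ uniform points. Then $w_k$ is within $2I(\theta')$ of the $k$-th spacing $d_k$ of these points. The spacings have the Dirichlet$(1,\dots,1)$ law. For fixed $z_1,\dots,z_K\in[0,1]^d$ with mean $\bar z$, this gives
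$$\mathbb E\Big|\sum_kd_kz_k-\bar z\Big|^2=\frac1{K(K+1)}\sum_k|z_k-\bar z|^2\le\frac1K.$$
The $\hat G_k$ belong to the play of $\sigma$ and are independent of the clock. With either clock, replacing the $w_k$ by $1/K$ therefore costs at most $1/\sqrt K+o(1)$. Together with (4), the total distance is at most $15/\sqrt K+o(1)$. ∎

## C Proof of Theorem 3

As $I(\theta)\to0$, every limit point of feasible laws lies in $\mathcal L_*$. It satisfies the constraint by lower semicontinuity. Hence $\limsup\mathit{rVal}_\theta(\tau,\alpha)\le V(\tau,\alpha)$. This settles the case $\alpha<\rho(\tau)$.

Suppose that $\kappa>0$ and $V(\tau+\kappa,\alpha-\kappa)$ is finite, and let $\mu$ attain it. By Theorem 1, a fixed lottery has payoff law within $\kappa^2$ of $\mu$ whenever $I(\theta)$ is small. By (2), it is feasible for $(\tau,\alpha)$. Its mean is at least $V(\tau+\kappa,\alpha-\kappa)-\kappa^2$. Therefore
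$$\liminf\mathit{rVal}_\theta(\tau,\alpha)\ge V^-(\tau,\alpha):=\lim_{\kappa\downarrow0}V(\tau+\kappa,\alpha-\kappa).$$

Let $E$ be the set of all discontinuity points of the monotone extended-real functions $V(\cdot,\alpha')$ with $\alpha'$ rational. It is countable. Let $\tau\notin E$ and $\alpha>\rho(\tau)$.

Since $\mathcal L_*$ is convex, $V(\tau,\cdot)$ is concave and nondecreasing on $[\rho(\tau),1]$. Given $\varepsilon>0$, there is thus a rational $\alpha'\in(\rho(\tau),\alpha)$ with $V(\tau,\alpha')>V(\tau,\alpha)-\varepsilon$. As $V(\cdot,\alpha')$ is continuous at $\tau$, we get $V^-(\tau,\alpha)\ge V(\tau,\alpha')$. Hence $V^-(\tau,\alpha)=V(\tau,\alpha)$, which proves parts 1 and 2.

For deterministic policies, the first two paragraphs apply with $\mathcal L^{\det}_*$ and a single program with the quantile clock. The corresponding function $V$ is monotone on each line of direction $(1,-1)$. On each such line, $V^-=V$ outside a countable set. Fubini's theorem gives part 3. ∎

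## D Proof of Theorem 4

By Chebyshev's inequality, $\mathrm{Bin}(\ell^3,x)$ deviates from its mean by at least $\ell^2$ with probability at most $1/(4\ell)$. Thus, on $[0,1]$,
$$\mathbf 1[x<\tau]\le q_\ell(x)\le\mathbf 1[x<\tau+2/\ell]+2/\ell.\tag{7}$$
The left inequality proves feasibility.

Take $\mathfrak F$ from Theorem 2 with precision $\varepsilon^2/4$. Choose $\ell\ge4/\varepsilon$ with $\mathfrak F\subseteq\{\pi_1,\dots,\pi_\ell\}$. This choice depends only on $P$ and $\varepsilon$.

Let $\sigma$ be feasible for $(\tau+\varepsilon,\alpha-\varepsilon)$. By Theorem 2 and (2), some lottery over $\mathfrak F$ is feasible for $(\tau+\varepsilon/2,\alpha-\varepsilon/2)$ and has mean within $\varepsilon$ of that of $\sigma$. By (7), it satisfies the constraint of round $\ell$. So that round gives the required expectation.

It remains to count operations. A program with a random clock induces a finite Markov chain, with transition matrix $J$ and rewards $r(c)$. As in [Sobel, 1982], the moments $f_j(c)=\mathbb E_c[\mathsf{Pay}_\gamma^j]$ satisfy $f_0=1$ and
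$$f_j(c)=\sum_{i=0}^j\binom ji\big((1-\gamma)r(c)\big)^{j-i}\gamma^i(Jf_i)(c).$$
For $j\ge1$ the matrix $\mathrm{Id}-\gamma^jJ$ is invertible. Thus $v_i$ and $c_i$ are obtained from $\ell^3$ linear systems whose dimension does not depend on $\gamma$. The linear program has an optimum supported on at most two programs, so it can be solved by checking pairs. The cost of the first $\ell$ rounds is therefore bounded in terms of $P$ and $\varepsilon$. ∎

## E Proofs of Propositions 1 and 2

**Proposition 1.** Let $u$ be convex. By uniform approximation and scaling, we may assume that it is 1-Lipschitz. Let $v_\infty$ be the supremum of $\mathbb E\,u(\bar R)$ over deterministic controllers.

Fix $\delta>0$, take $n$ from Lemma 1, and let $\sigma$ be deterministic. Apply the lemma in each block of length $n$, conditionally on the history before the block. This gives pauses $\Pi_t$ and forecasts $G_t=g_{\Pi_t}(X_t)$ for all $t$.

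Following $\sigma$ for $t$ steps and then running the loop of $\Pi_t$ forever is a deterministic controller. Hence
$$\mathbb E\,u(G_t)\le v_\infty+\mathbb E\,\mathrm{err}_{\Pi_t}(B_t).$$
Let $\bar\theta$ be the flattening of $\theta$ on these blocks. Jensen's inequality gives
$$\mathbb E\,u(\mathsf{Pay}_\theta)\le\sum_t\bar\theta_t\,\mathbb E\,u(G_t)+\delta+nI(\theta)\le v_\infty+2\delta+nI(\theta).$$
By Kuhn's theorem, this bound holds for all policies. By (1), each controller has $\mathbb E\,u(\mathsf{Pay}_\theta)\to\mathbb E\,u(\bar R)$. So a controller within $\varepsilon/2$ of $v_\infty$ is $\varepsilon$-optimal whenever $I(\theta)$ is small.

If $u$ is not convex, continuity gives $x,y$ with $u(\frac{x+y}2)>\frac12(u(x)+u(y))$. Use them in Example 2. Switching at a time $t$ with $\gamma^t\approx\frac12$ yields utility tending to $u(\frac{x+y}2)$. Under any fixed policy, the switching time is independent of the coin. The payoff then tends to $x$ or $y$, each with probability $\frac12$. So no fixed policy is $\varepsilon$-optimal for small $\varepsilon$. ∎

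**Proposition 2.** We use the following result [Condon and Lipton, 1989; Madani, Hanks and Condon, 2003]. Given a rational probabilistic automaton, no algorithm distinguishes the case that some word is accepted with probability above $\frac23$ from the case that every word is accepted with probability at most $\frac13$.

Turn the automaton into a POMDP with a single observation. Letters are actions with reward 0. An extra action *stop* leads to an absorbing state, whose reward is 1 if the current state is accepting and 0 otherwise. The supremum over $\gamma$ of the optimal expected payoff equals the supremum of the acceptance probabilities.

Suppose that $m=m(P,\frac17)$ were computable. By Theorem 2, the first case holds exactly when some $\gamma\in[0,1)$ and some controller with at most $m$ states give expected payoff above $\frac12$. The expected payoff solves a linear system whose coefficients are polynomials in $\gamma$ and the controller's probabilities. The condition is therefore a sentence of the decidable theory of the reals, a contradiction. ∎

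## F Relationship to Constrained and Chance-Constrained POMDPs

Theorems 1 and 2 allow vector rewards, so they also describe several expectation or probability constraints at once. The state-based chance constraints of Santana, Thiébaux and Williams [2016] need one more argument.

Let $c_N(\alpha)$ be the best expected $N$-step average among randomized policies that visit a bad state during these steps with probability at most $\alpha$.

**Corollary 1.** *The sequence $c_N(\alpha)$ converges for every $\alpha\in[0,1]$, with at most one exception.*

*Proof.* Add a hidden bit that records whether a bad state has been visited, and use it as a second reward coordinate. If $F$ is the second coordinate of the payoff, the constraint is $\mathbb P(F>0)\le\alpha$.

Let $c(\alpha)$ be the largest mean of the first coordinate over $\mu\in\mathcal L_*$ with $\mu(F>0)\le\alpha$, or $-\infty$ if there is no such $\mu$. As in Appendix C, $\limsup_Nc_N(\alpha)\le c(\alpha)$.

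Fix $\alpha'<\alpha$ with $c(\alpha')$ finite, and $\kappa\in(0,1)$. Put $N'=\lceil N/(1-\kappa)\rceil$. By Theorem 1, there are policies for the horizons $N'$ whose laws converge to a law attaining $c(\alpha')$. For large $N$ they satisfy $\mathbb P(F\ge\kappa)\le\alpha$.

A bad visit in the first $N$ steps forces $F\ge\kappa$, so these policies are feasible for horizon $N$. Truncating them changes the average by at most $\kappa+o(1)$. Letting $\kappa\to0$ gives $\liminf_Nc_N(\alpha)\ge c(\alpha')$.

The function $c$ is concave and nondecreasing where it is finite. The two bounds therefore meet, except possibly at the least $\alpha$ for which $c(\alpha)$ is finite. ∎
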